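# SHARP ADDITIVE BOUNDS FOR ADAPTIVE POLE-ZERO FILTERS UNDER BOUNDED NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Additive bounds for recursive least squares (RLS) control the excess loss over a fixed filter by the peak squared error of the algorithm times a log-determinant of the input. We determine what should replace both factors, for scalar pole-zero filters of fixed order that are stable or marginally stable and start from rest. The noise is an arbitrary sequence bounded by $\sigma$, and the output may be unbounded. For every class of such filters and every bounded input known in advance, we bound the best possible excess loss after $N$ rounds from above and below by $2\sigma^2$ times an explicit metric entropy. The error is $O(\ln\ln N)$, and the two covering radii differ by a power of $\ln N$. Three sharp laws follow: $\sigma^2$ times the log-determinant for tapped delay lines, $(p+q)\sigma^2\ln N$ for ARMA$(p,q)$ prediction with unit roots allowed, and $p(2p+1)\sigma^2\ln N$ for $p$ poles driven by a constant input.

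***Index Terms*—** Adaptive filtering, Universal prediction, Minimax regret, Marginal stability

## 1. INTRODUCTION

An $\mathcal H^\infty$ analysis bounds the loss of an adaptive algorithm by a multiple of the noise energy. Crammer, Kulesza and Dredze [1] bounded instead the difference between the cumulative loss $\mathcal L^{(N)}$ and the noise energy $\mathcal V^{(N)}$, also known as the regret. For RLS with unit parameters and a comparison vector $\boldsymbol u$, their bound is

$$\mathcal L^{(N)}\le \mathcal V^{(N)}+A\,\ln\det\Big(I+\sum_{i\le N}\boldsymbol x_i\boldsymbol x_i^\top\Big)+\|\boldsymbol u\|^2, \tag{1}$$

where $A$ is the largest squared error of the algorithm itself. They used the determinant to measure the structure of the input, and asked for a better coefficient than $A$. For bounded regressors, Moroshko and Crammer [2] replaced $A$ by essentially the peak squared noise. For bounded outputs, sharp constants in terms of the output range are known in linear regression [3] and linear prediction [4].

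Less is known when the filter has feedback. Predictions are then nonlinear in the parameters, and bounded noise can produce unbounded regressors. Anava et al. [5] obtain $O(\ln^2N)$ regret for ARMA models under a strict contraction condition. For fully observed marginally stable systems with adversarial noise, Ghai et al. [6] bound the regret of least squares by a power of $N$. Pai and Zheng [7] obtain $O(\ln^2N)$ against stable observers if the system is known or has a real spectrum, and leave unknown complex marginal modes open. Entropy characterizations of online regression [8] assume bounded outputs and give rates rather than constants. The law $(p+q)\sigma^2\ln N$ is classical for stationary stochastic ARMA processes with noise variance $\sigma^2$ [9, 10]. Even with stochastic noise, however, a simple unit root raises the coefficient of least squares for AR$(p)$ from $p$ to $p+1$ [11].

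We give upper and lower bounds with the same leading coefficient, with no statistical assumption and no stability margin. The coefficient is set by the peak noise of the comparison filter. The determinant is replaced by a covering number, in a distance that is computed *as if the noise were white*. Theorem 4 is the upper bound, for an arbitrary prior and a bounded input that is revealed online. Theorem 7 bounds the minimax regret from both sides, for any class and any given bounded input. Section 4 evaluates the result in three cases. One of them answers the question of [7] for scalar outputs, given the state dimension and a bound on the errors of the observer.

The orders are fixed throughout, and the constants in lower-order terms grow quickly with them. Our algorithm establishes what is achievable and is not intended for practical use.

## 2. FILTERS AND THE ALGORITHM

On round $i\le N$ the algorithm receives an input $s_i\in[-1,1]$, predicts $m_i$, and then observes $y_i\in\mathbb R$. All signals vanish for $i\le0$. We write $z$ for the unit delay, so that a power series $h=\sum_jh_jz^j$ acts on signals by convolution. Norms and inner products of signals are Euclidean and use rounds $1,\dots,N$.

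A real polynomial is *admissible of order $k$* if it equals $\prod_{l=1}^k(1-\zeta_lz)$ with all $|\zeta_l|\le1$. We call the $\zeta_l$ its *modes*. A *filter* is a triple $\theta=(\phi,\psi,\beta)$. Here $\phi$ and $\psi$ are admissible of orders $p$ and $q$, and $\beta=\sum_{j<d}\beta_jz^j$ has coefficients in $[-B,B]$. The noise (or residual) and the prediction of $\theta$ are

$$v^\theta=\frac{\phi\,y-\beta s}{\psi},\qquad f^\theta=y-v^\theta .$$

Since $\phi(0)=\psi(0)=1$, the prediction $f_i^\theta$ depends only on past outputs and on $s_1,\dots,s_i$. The case $p=q=0$ is the tapped delay line of [1]. The case $d=0$ is ARMA prediction, and $\phi=\psi$ gives the recursive filter $f^\theta=(\beta/\phi)s$. We compare

$$\mathcal L^{(N)}=\|y-m\|^2\qquad\text{with}\qquad\mathcal V^{(N)}(\theta)=\|v^\theta\|^2 .$$

Let $\mathcal F$ be the set of all filters, a compact subset of $\mathbb R^{p+q+d}$. Let $|\theta-\theta'|$ be the largest difference between corresponding coefficients. We put

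$$k=p+q,\qquad\lambda=\ln N .$$

The algorithm is given a crude bound $S$ on the noise of the comparison filter. Positive constants $c,C$ depend only on $p,q,d,B,S$ and may change from line to line. *In all statements, $N$ exceeds a threshold that depends only on these parameters.*

Our building block is Vovk's aggregating algorithm (AA).

**Lemma 1 ([3])** *Let $\pi$ be a prior on a family of predictors. Suppose that a center $c_i$ with $|y_i-c_i|\le\rho$ is available before each round. Then, for every measurable set $E$ of predictors, the loss of AA is at most the supremum of the losses in $E$ plus $2\rho^2\ln(1/\pi(E))$.*

This is the $1/(2\rho^2)$-mixability of the square loss on an interval of length $2\rho$. Predictions are first clipped to the interval, which can only reduce their loss. If an output falls outside the interval we clip it as well, so that AA is always defined.

Lemma 1 gives the coefficient $2\sigma^2$ only if the center stays within $o(1)$ of the unknown comparison filter on *every* round. The algorithm in Fig. 1 constructs such centers.

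> **Parameters:** $p,q,d,B,S,N$ and a prior $\pi$ on $\mathcal F$.
>
> **Initialize:** Let $\mathcal G\subset\mathcal F$ be an $N^{-2k-5}$-net for $|\cdot|$, of size at most $N^C$. Let $\tilde\pi$ be the average of $\pi$ and the uniform distribution on $\mathcal G$. Partition $\mathcal F$ into at most $\lambda^C$ *cells* of diameter at most $\lambda^{-5k-2}$.
>
> **For** $i=1,\dots,N$, receive $s_i$ and compute:
>
> - *Leaders.* In each cell that meets $\mathcal G$, find the point $\hat\theta$ of $\mathcal G$ with the least loss on the rounds before $i$.
> - *Inner predictors.* For each such cell and each positive multiple $\rho\le S+1$ of $1/\lambda$, run AA on $\mathcal F$ with prior $\tilde\pi$, center $f_i^{\hat\theta}$ and radius $\rho$.
> - *Tests.* For $a,b\in\mathcal G$, $0\le t\le N$, $\kappa\in\{1/2,-\lambda\}$, and each multiple $\omega\in[0,2\pi]$ of $N^{-3}$, form the predictions
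> $$f_i^a+\kappa(f_i^b-f_i^a)\mathbf 1[i\le t],\qquad f_i^a\pm\sqrt{\lambda/N}\cos(\omega i),\qquad f_i^a\pm\sqrt{\lambda/N}\sin(\omega i).$$
> - *Coarse center.* Pick $(\tilde\phi,\tilde\psi,\tilde\beta)\in\mathcal G$ whose residuals before round $i$ are at most $S+1$ in magnitude. Set $c_i=(\tilde\beta s-(\tilde\phi-1)y)_i$, or $c_i=0$ if there is no such filter.
> - *Prediction.* Obtain $m_i$ from AA with center $c_i$ and the radius $C_0$ of Lemma 3. Half of the prior is uniform on the inner predictors, and half is uniform on the tests.

**Fig. 1.** The two-level algorithm.

## 3. ANALYSIS

Let $\theta=(\phi,\psi,\beta)$ and $\theta'=(\phi',\psi',\beta')$. Substituting $y=(\beta s+\psi v^\theta)/\phi$ in the definition of $v^{\theta'}$ gives

$$f^\theta-f^{\theta'}=gs+hv^\theta,\qquad g=\frac{\phi'\beta-\phi\beta'}{\phi\psi'},\qquad h=\frac{\phi'\psi-\phi\psi'}{\phi\psi'}. \tag{2}$$

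The denominator is admissible of order $k$, the numerators have coefficients at most $C|\theta-\theta'|$, and $h_0=0$. We define

$$D_N(\theta,\theta')^2=\|gs\|^2+N\sum_{j<N}h_j^2 . \tag{3}$$

The first term carries the structure of the input. The second is the expected energy that the truncated filter $h$ would pass in $N$ rounds of stationary unit white noise. The distance $D_N$ need not be symmetric, and it does not depend on the outputs.

If $P$ is admissible of order $k\ge1$, the $j$th coefficient of $1/P$ is at most $(j+1)^{k-1}$ in magnitude. Hence, for every $k\ge 0$ and $i\le N$,

$$|f_i^\theta-f_i^{\theta'}|\le CN^{k+1}|\theta-\theta'|\Big(1+\max_{j<i}|v_j^\theta|\Big),\qquad D_N(\theta,\theta')\le CN^{k+2}|\theta-\theta'|. \tag{4}$$

Both of our bounds rest on the next lemma, which says that two nearby filters cannot separate suddenly. It is related to the anomaly-free property in [6].

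**Lemma 2** *Let $|\theta-\theta'|\le2\lambda^{-5k-2}$ and $\Delta=f^\theta-f^{\theta'}$. If $|v_j^\theta|\le S$ for $j<i$ and $\sum_{j<i}\Delta_j^2\le\lambda^2$, then $|\Delta_i|\le1/\lambda$.*

**Proof:** Let $P=\phi\psi'$, $r=1-\lambda^{-5}$ and $E(z)=P(z)/P(rz)$. For complex $|w|\le1$,

$$|1-rw|^2-r|1-w|^2=(1-r)(1-r|w|^2)\ge0 .$$

Thus $|E|^2\le r^{-k}$ on the unit circle. Since $E_0=1$, Parseval's identity gives $\sum_{j\ge1}E_j^2\le r^{-k}-1\le C\lambda^{-5}$.

By (2), $|(P\Delta)_j|\le C\lambda^{-5k-2}$ for $j\le i$. The absolute values of the coefficients of $1/P(rz)$ sum to at most $\lambda^{5k}$, so $|(E\Delta)_i|\le C\lambda^{-2}$. By Cauchy–Schwarz,

$$|\Delta_i|\le|(E\Delta)_i|+\Big|\sum_{j\ge1}E_j\Delta_{i-j}\Big|\le C\lambda^{-2}+C\lambda^{-3/2}\le1/\lambda .\qquad∎$$

### 3.1. Upper Bound

We first check that the coarse center has bounded error. It plays the part of the hints in [7], but needs no knowledge of the modes.

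**Lemma 3** *Suppose that some $\theta\in\mathcal F$ has $|v_j^\theta|\le S$ for $j\le i$. Let $\tilde\theta\in\mathcal F$ have $|v_j^{\tilde\theta}|\le S+1$ for $j<i$. Then the center $c_i$ built from $\tilde\theta$ satisfies $|y_i-c_i|\le C_0$, for a constant $C_0$.*

**Proof:** Let $e=\tilde\phi y-\tilde\beta s$, so that $e_i=y_i-c_i$. As $e=\tilde\psi v^{\tilde\theta}$, we have $|e_j|\le C$ for $j<i$. Moreover

$$\phi e=(\tilde\phi\beta-\phi\tilde\beta)s+\tilde\phi\psi v^\theta,$$

so $|(\phi e)_i|\le C$. Therefore $e_i=(\phi e)_i-\sum_{j\ge1}\phi_je_{i-j}$ is bounded by a constant. ∎

**Theorem 4** *Let $\pi$ be any prior on $\mathcal F$. For all inputs in $[-1,1]$, all real outputs, and every $\theta\in\mathcal F$ whose peak noise $\sigma=\max_{i\le N}|v_i^\theta|$ is at most $S$, the algorithm of Fig. 1 satisfies*

$$\mathcal L^{(N)}\le\mathcal V^{(N)}(\theta)+2\sigma^2\ln\frac1{\pi(\mathcal B_\theta)}+C\ln\ln N,$$

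*where $\mathcal B_\theta=\{\theta'\in\mathcal F:D_N(\theta,\theta')\le1/\lambda\}$.*

The proof uses a principle of game-theoretic probability [12]. Either the noise passes certain tests of randomness, or a predictor profits from its failure to do so.

**Proof:** Write $v=v^\theta$ and $\mathcal V=\|v\|^2$. By (4), every filter has residuals at most $CN^{k+1}$. Applying (4) again, every filter predicts within $N^{-2}$ of its nearest point in $\mathcal G$ on all rounds. Let $a$ be the point of $\mathcal G$ nearest to $\theta$. It lies in $\mathcal B_\theta$, and it is always an eligible choice for the coarse center.

By Lemmas 1 and 3, the algorithm loses at most $C\ln\lambda$ more than any inner predictor. It also loses at most $K\lambda$ more than any test, where $K$ is a constant. If some test has loss at most $\mathcal V-K\lambda$, the theorem follows. Assume that none does.

*Step 1: consequences of the tests.* Let $w$ be any of the signals

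$$\kappa(f_i^{\theta'}-f_i^\theta)\mathbf 1[i\le t],\qquad\pm\sqrt{\lambda/N}\cos(\omega i),\qquad\pm\sqrt{\lambda/N}\sin(\omega i),$$

with $\theta'\in\mathcal F$, $t\le N$, $\kappa\in\{1/2,-\lambda\}$ and $\omega\in[0,2\pi]$. We claim that

$$2\langle v,w\rangle-\|w\|^2\le K\lambda+1 . \tag{5}$$

The left side is $\mathcal V-\|v-w\|^2$, so we may assume $\|v-w\|\le\|v\|\le S\sqrt N$. Some test is within Euclidean distance $1/N$ of $f^\theta+w$. Its loss is at most $\|v-w\|^2+1$ and exceeds $\mathcal V-K\lambda$, which proves (5).

*Step 2: every filter in $\mathcal B_\theta$ is almost as good as $\theta$.* The sinusoids in (5) give

$$\max_{|z|=1}\Big|\sum_{i\le N}v_iz^i\Big|^2\le CN\lambda .$$

On rounds up to $N$, the signal $hv$ agrees with the product of this polynomial and $\sum_{j<N}h_jz^j$. By Parseval's identity, $\|hv\|^2\le CN\lambda\sum_{j<N}h_j^2$.

Take $\theta'\in\mathcal B_\theta$ and $\Delta=f^{\theta'}-f^\theta$. Then (2) gives $\|\Delta\|^2\le C\lambda D_N(\theta,\theta')^2\le C/\lambda$. Using $w=-\lambda\Delta$ in (5) and dividing by $\lambda$, we get $-2\langle v,\Delta\rangle\le C+\lambda\|\Delta\|^2\le C$. Hence

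$$\mathcal V^{(N)}(\theta')=\|v-\Delta\|^2\le\mathcal V+C . \tag{6}$$

*Step 3: the leader is accurate on every round.* Let $\hat\theta$ be the leader on round $i$ in the cell of $a$. Let $\Delta$ equal $f^{\hat\theta}-f^\theta$ before round $i$ and zero from then on. The past loss of $\hat\theta$ is at most that of $a$, which exceeds that of $\theta$ by at most $1$. Therefore

$$\|\Delta\|^2\le2\langle v,\Delta\rangle+1 .$$

On the other hand, (5) with $w=\Delta/2$ gives $2\langle v,\Delta\rangle\le\|\Delta\|^2/2+2K\lambda+2$. Together these give $\|\Delta\|^2\le4K\lambda+6\le\lambda^2$. Lemma 2 now shows that $|y_i-f_i^{\hat\theta}|\le\sigma+1/\lambda$.

*Step 4: aggregation.* Consider the inner predictor of this cell with a radius $\rho\in[\sigma+1/\lambda,\sigma+2/\lambda]$. By Step 3, Lemma 1 applies to it. By (6), its loss is at most

$$\mathcal V+C+2\rho^2\ln\frac1{\tilde\pi(\mathcal B_\theta)} .$$

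Since $a\in\mathcal B_\theta$, the logarithm is at most $C\lambda$, so replacing $\rho^2$ by $\sigma^2$ costs only a constant. Finally $\tilde\pi(\mathcal B_\theta)\ge\pi(\mathcal B_\theta)/2$, and the outer level adds $C\ln\lambda$. ∎

We make two comments. First, the algorithm knows neither $\sigma$ nor the future inputs, and the crude bound $S$ does not enter the leading term. Second, if $\pi$ is supported on $N^C$ given points, the number of operations is polynomial in $N$, with an exponent that depends on the orders.

### 3.2. Lower Bound

Fix an input $s$, a nonempty class $\Theta\subset\mathcal F$ and a noise level $\sigma>0$, and set $S=\sigma$. The minimax regret is

$$\mathcal R^{(N)}(\Theta,\sigma)=\inf\ \sup\Big\{\mathcal L^{(N)}-\mathcal V^{(N)}(\theta):\ y\in\mathbb R^N,\ \theta\in\Theta,\ \max_{i\le N}|v_i^\theta|\le\sigma\Big\}.$$

The infimum is over deterministic algorithms that know $s,\Theta,\sigma$ and $N$.

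A subset of $\Theta$ is an *$r$-cover* if, for every $\theta\in\Theta$, it contains some $\theta'$ with $D_N(\theta,\theta')\le r$. Let $H_N(\Theta,r)$ be the logarithm of the least size of an $r$-cover.

We need to show that random noise separates distant filters with high probability. The first step is an extrapolation inequality.

**Lemma 5** *Let $h=T/P$, where $P$ is admissible of order $n\ge1$ and $T$ is a polynomial of degree at most $n$. For $M\ge m\ge2n+2$,*

$$\sum_{j<M}h_j^2\le C_n(M/m)^{2n}\sum_{j<m}h_j^2 ,$$

*where $C_n$ depends only on $n$.*

**Proof:** Let $U$ be the forward shift and $t=\lfloor(m-1)/n\rfloor$. The sequence $(h_j)_{j\ge1}$ is annihilated by $\prod_l(U-\zeta_l)$, and hence by its multiple $\prod_l(U^t-\zeta_l^t)$.

Fix $1\le a\le t$. The generating function of $(h_{a+jt})_{j\ge0}$ therefore has denominator $\prod_l(1-\zeta_l^tz)$. Its numerator has degree below $n$, with coefficients at most $C_n\max_{l<n}|h_{a+lt}|$. Consequently

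$$h_{a+jt}^2\le C_n(j+1)^{2n-2}\sum_{l=0}^{n-1}h_{a+lt}^2 .$$

All indices on the right are below $m$. Summing over $j\le M/t$ and over $a$, and adding $h_0^2$, proves the claim. ∎

The next proof uses the block small-ball method of Simchowitz et al. [13].

**Lemma 6** *Let $\xi$ be a martingale difference sequence with $|\xi_i|\le\sigma$ and conditional variances at least $\sigma^2/2$. If $D_N(\theta,\theta')\ge\lambda^{2k+5}$, then $g$ and $h$ in (2) satisfy*

$$\Pr\big(\|gs+h\xi\|\le2\lambda\big)\le e^{-c\lambda^2}.$$

**Proof:** Let $\eta=\sum_{j<N}h_j^2$, and suppose first that $N\eta\le\lambda^{4k+6}$. By Azuma's inequality, $|(h\xi)_i|\le\lambda\sqrt\eta$ for all $i\le N$, except with probability $2Ne^{-\lambda^2/(2\sigma^2)}$. On this event $\|h\xi\|\le\lambda^{2k+4}$, whereas $\|gs\|\ge\lambda^{2k+5}-\lambda^{2k+3}$. The claim follows.

Now suppose that $N\eta>\lambda^{4k+6}$, which forces $k\ge1$. Let $m=\lfloor N/\lambda^2\rfloor$. Lemma 5 gives $m\sum_{j<m}h_j^2\ge c\lambda^4$. The rounds contain at least $\lambda^2/3$ disjoint blocks of length $2m$. Fix one block and condition on everything before it.

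For $i$ in the block, write $X_i=(gs+h\xi)_i=a_i+Z_i$. Here $a_i$ is known, and $Z_i$ collects the terms $h_j\xi_{i-j}$ with $i-j$ in the block. Let $\eta_i$ be the sum of $h_j^2$ over these terms. Then $\mathbb EX_i^2\ge a_i^2+\sigma^2\eta_i/2$, and integrating Azuma's inequality gives $\mathbb EZ_i^4\le C\eta_i^2$. Thus $\mathbb EX_i^4\le C(\mathbb EX_i^2)^2$.

By Cauchy–Schwarz, the energy $Y=\sum_iX_i^2$ of the block satisfies $\mathbb EY^2\le C(\mathbb EY)^2$. The second half of the block alone gives

$$\mathbb EY\ge\frac{\sigma^2}2\,m\sum_{j<m}h_j^2\ge c\lambda^4 .$$

By the Paley–Zygmund inequality, $Y>4\lambda^2$ with conditional probability at least $c$. The probability that this fails in every block is at most $e^{-c\lambda^2}$. ∎

**Theorem 7** *For every input in $[-1,1]$, every nonempty $\Theta\subset\mathcal F$ and every fixed $\sigma>0$,*

$$2\sigma^2H_N(\Theta,\lambda^{2k+5})-C\ln\ln N\ \le\ \mathcal R^{(N)}(\Theta,\sigma)\ \le\ 2\sigma^2H_N(\Theta,1/\lambda)+C\ln\ln N .$$

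*The constant depends neither on $\Theta$ nor on the input.*

Packing combined with Fano's inequality is a standard route to lower bounds [14], and two-valued outputs give the sharp constants in [3, 4]. Here the two values must follow a moving reference, which has to stay close to a filter that has not yet been identified.

**Proof:** The upper bound is Theorem 4 with $\pi$ uniform on a smallest $(1/\lambda)$-cover. We prove the lower bound.

*Step 1: packing.* Choose points of $\Theta$ one at a time, so that each new point $\theta$ has $D_N(\theta,\theta')>\lambda^{2k+5}$ for every earlier point $\theta'$. By (4) the process stops after at most $N^C$ points, and these form a cover. Keep the points in the most populated cell, in their original order. This gives a set $\mathcal P$ whose size $M$ satisfies

$$H_N(\Theta,\lambda^{2k+5})-C\ln\lambda\le\ln M\le C\lambda . \tag{7}$$

*Step 2: the outputs.* Let $\varepsilon=1/\lambda$ and $\tau=\sigma-\varepsilon$, and let $[\cdot]$ denote clipping to $[-\varepsilon,\varepsilon]$. We define the outputs as functions of signs $e_1,\dots,e_N$. Start with $\mathcal P_0=\mathcal P$ and $W_0\equiv1$. On round $i$, let $\hat\theta_i$ maximize $W_{i-1}$ over $\mathcal P_{i-1}$, and put $\hat f_i=f_i^{\hat\theta_i}$. For all $\theta\in\mathcal P$ define

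$$b_i^\theta=[f_i^\theta-\hat f_i]/\tau,\qquad W_i(\theta)=W_{i-1}(\theta)(1+b_i^\theta e_i),$$

and set

$$\mathcal P_i=\{\theta\in\mathcal P_{i-1}:|f_i^\theta-\hat f_i|\le\varepsilon\},\qquad y_i=\hat f_i+\tau e_i .$$

The set $\mathcal P_i$ contains $\hat\theta_i$ and is determined before $e_i$.

Draw $\theta$ uniformly from $\mathcal P$, and then draw each $e_i$ with conditional mean $b_i^\theta$. Given $\theta$, the variables $\xi_i=\tau(e_i-b_i^\theta)$ are martingale differences. They are bounded by $\sigma$ and have conditional variance at least $\tau^2-\varepsilon^2\ge\sigma^2/2$. As long as $\theta\in\mathcal P_i$, we have $v_i^\theta=\xi_i$.

*Step 3: the true filter survives.* Two signs with means $b$ and $b'$ have Hellinger affinity at most $e^{-(b-b')^2/8}$. Given $\theta$, for each $\theta'\in\mathcal P$ the process

$$\sqrt{W_i(\theta')/W_i(\theta)}\ \exp\Big(\frac18\sum_{j\le i}(b_j^\theta-b_j^{\theta'})^2\Big)$$

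is therefore a nonnegative supermartingale starting at $1$. By the maximal inequality, all of these processes stay below $MN^2$ on an event $\mathcal E$ of probability at least $1-N^{-2}$.

Suppose that $\mathcal E$ holds and $\theta\in\mathcal P_{i-1}$. Then $W_{i-1}(\hat\theta_i)\ge W_{i-1}(\theta)$, and neither filter has been clipped so far. Hence

$$\sum_{j<i}\big(f_j^\theta-f_j^{\hat\theta_i}\big)^2\le8\tau^2\ln(MN^2)\le\lambda^2 . \tag{8}$$

Lemma 2 gives $\theta\in\mathcal P_i$. By induction $\theta\in\mathcal P_N$ on $\mathcal E$. Inequality (8) then also holds for the maximizer $\hat\theta_{N+1}$ of $W_N$ over $\mathcal P_N$.

*Step 4: the signs identify the filter.* Estimate $\theta$ by the first member of $\mathcal P$ whose prediction sequence is within distance $\lambda$ of $f^{\hat\theta_{N+1}}$. On $\mathcal E$ the true filter qualifies. An error then requires an earlier point $\theta'$ with

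$$\|f^\theta-f^{\theta'}\|=\|gs+h\xi\|\le2\lambda .$$

By Lemma 6, the probability of error is at most $N^{-2}+Me^{-c\lambda^2}\le2N^{-2}$. By Fano's inequality, the mutual information $I$ between $\theta$ and the signs is at least $\ln M-1$.

*Step 5: information costs loss.* Let $m_i$ be the predictions of any algorithm on $y$, and put $\hat b_i=[m_i-\hat f_i]/\tau$. The information $I$ is at most the average Kullback–Leibler divergence from the law of the signs given $\theta$ to any fixed law. Take the law with conditional means $\hat b_i$. All the means lie in $[-\varepsilon/\tau,\varepsilon/\tau]$, so the chain rule and Taylor's theorem give

$$I\le\frac{1}{2(1-\varepsilon^2/\tau^2)}\,\mathbb E\sum_i(b_i^\theta-\hat b_i)^2 . \tag{9}$$

To respect the noise bound surely, we modify the sequence. From the first round with $\theta\notin\mathcal P_i$ onward, we output the prediction of $\theta$. The noise of $\theta$ is now $\xi_i\mathbf 1[\theta\in\mathcal P_i]$, a martingale difference sequence bounded by $\sigma$. The expected regret on the modified sequence thus equals the expected squared distance between the predictions of the algorithm and those of $\theta$.

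On rounds with $\theta\in\mathcal P_i$, neither prediction is affected by the modification. Since clipping is a contraction, the expected regret is at least

$$\tau^2\,\mathbb E\sum_i\mathbf 1[\theta\in\mathcal P_i](b_i^\theta-\hat b_i)^2\ \ge\ 2(\tau^2-\varepsilon^2)I-4\varepsilon^2N\Pr(\mathcal E^c)\ \ge\ 2\sigma^2\ln M-C .$$

Here we used (9), the identity $\tau^2-\varepsilon^2=\sigma^2-2\sigma/\lambda$, and $\ln M\le C\lambda$. Some realization has at least this regret, and (7) completes the proof. ∎

The theorem also applies to the other criterion of [1], the *a priori* loss $\|m-f^\theta\|^2$. Under martingale difference noise its expectation equals the expected regret, and the lower bound uses only such noise. Both bounds therefore hold for the minimax expected *a priori* loss under martingale difference noise bounded by $\sigma$. Whenever the two entropies agree to first order and dominate $\ln\ln N$, adversarial noise costs no more than this random noise, to first order.

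## 4. ILLUSTRATION AND CONCLUSIONS

We evaluate Theorem 7 for three classes. The first is the setting of (1).

**Corollary 8** *Let $p=q=0$ and $\boldsymbol x_i=(s_i,\dots,s_{i-d+1})^\top$. Uniformly over inputs in $[-1,1]$,*

$$\mathcal R^{(N)}(\mathcal F,\sigma)=\sigma^2\ln\det\Big(I+\sum_{i\le N}\boldsymbol x_i\boldsymbol x_i^\top\Big)+O(\ln\ln N).$$

**Proof:** Here $D_N$ is the seminorm defined by $\sum_i\boldsymbol x_i\boldsymbol x_i^\top$. Let $\mu_1,\dots,\mu_d$ be the eigenvalues of this matrix. The cube $\mathcal F$ lies between two Euclidean balls of comparable radii, so its $r$-covering number is within constant factors of $\prod_j\max(1,\sqrt{\mu_j}/r)$. At both radii of Theorem 7 this gives $2H_N=\sum_j\ln(1+\mu_j)+O(\ln\lambda)$. ∎

The upper bound here is essentially that of [2]. The lower bound shows that the log-determinant of [1] is the right measure of structure for *each* input signal, with coefficient exactly $\sigma^2$. We turn next to predicting a signal from its own past.

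**Corollary 9** *Let $d=0$, so that $\mathcal F$ consists of all ARMA$(p,q)$ predictors with modes in the closed unit disc. Then*

$$\mathcal R^{(N)}(\mathcal F,\sigma)=(p+q)\,\sigma^2\ln N+O(\ln\ln N).$$

**Proof:** We work on the circle $|z|=1-1/N$ and write $\|\cdot\|_\circ$ for the normalized $L^2$ norm there. Then $\sum_{j<N}h_j^2\le16\|h\|_\circ^2$. For a mode $\zeta$ let

$$\gamma(\zeta)=1-(1-1/N)|\zeta|\in[1/N,1].$$

On the circle, $1/(1-\zeta z)$ has modulus at most $1/\gamma$ and norm at most $1/\sqrt\gamma$. Divide the disc into $O(\lambda)$ layers, on each of which $\gamma$ varies by a factor of at most two.

Let $\epsilon=c/\lambda$. Round each mode $\zeta$ to a net point $\zeta'$ in the closed disc with $|\zeta-\zeta'|\le\epsilon\sqrt{\gamma/N}$. Real modes are rounded to real points, and conjugate pairs to conjugate pairs. Each layer requires at most $C\sqrt N/\epsilon$ points for a real mode and $CN/\epsilon^2$ points for a pair. There are thus at most $N^{k/2}\lambda^C$ rounded filters.

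Since $|\zeta-\zeta'|\le\epsilon\gamma$, we have $\gamma(\zeta')\ge\gamma/2$. The function $1+h=\phi'\psi/(\phi\psi')$ is a product of $k$ factors of the form

$$1+\frac{(\zeta-\zeta')z}{1-\zeta z}\qquad\text{or}\qquad1+\frac{(\zeta'-\zeta)z}{1-\zeta'z}.$$

Each differs from $1$ by at most $2\epsilon$ in modulus, and by at most $2\epsilon/\sqrt N$ in norm. Hence $\|h\|_\circ\le C\epsilon/\sqrt N$, and $D_N\le1/\lambda$ if $c$ is small. This proves $H_N(\mathcal F,1/\lambda)\le\frac k2\ln N+C\ln\lambda$.

For the converse, take coprime $\phi,\psi$ of exact degrees $p,q$, with modes in the open disc. The numerator of $h$ is $(\phi'-\phi)\psi-(\psi'-\psi)\phi$, a linear function of $\theta'-\theta$. This function is injective. Indeed, if it vanishes then $\phi$ divides $\phi'-\phi$, which has degree at most $p$ and no constant term. So $\phi'=\phi$, and then $\psi'=\psi$.

By continuity, for all $\theta$ in a fixed open neighborhood and all $\theta'$, some coefficient of the numerator is at least $c|\theta-\theta'|$ in magnitude. These coefficients are also at most $C\max_{j\le k}|h_j|$, so $D_N(\theta,\theta')\ge c\sqrt N|\theta-\theta'|$. Comparing volumes gives $H_N(\mathcal F,r)\ge k\ln(\sqrt N/r)-C$. ∎

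This bound can be attained without knowing the horizon. Run one copy of the algorithm for each sufficiently large horizon $2^l$, and combine the copies by Lemmas 1 and 3 with weights proportional to $l^{-2}$. The extra cost is $O(\ln\ln N)$. A sequence that stops early is covered, because it can be continued with zero noise.

The corollary applies to the systems of [7] with scalar output. Let the state matrix $F$ be $n\times n$ with spectral radius at most one, and let $\boldsymbol c^\top$ be the output row. By the matrix determinant lemma, the Luenberger predictor with gain $\boldsymbol g$ has residual

$$\frac{\det(I-zF)}{\det\big(I-z(F-\boldsymbol g\boldsymbol c^\top)\big)}\;y .$$

Every stable or marginally stable observer therefore lies in $\mathcal F$ with $p=q=n$. Knowing only $n$ and $S$, our algorithm has regret at most $2n\sigma^2\ln N+O(\ln\ln N)$ against each such observer with peak error $\sigma\le S$. The observers considered in [7] have uniformly bounded errors, by Lemma 3 of that paper. Complex marginal modes and Jordan blocks are allowed.

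The last example shows that counting parameters can give the wrong answer.

**Corollary 10** *Let $s_i=1$ for all $i\ge1$. Let $\Theta$ consist of the all-pole filters $(\phi,\phi,1)$, with $\phi$ admissible of order $p\ge1$. Then*

$$\mathcal R^{(N)}(\Theta,\sigma)=p(2p+1)\,\sigma^2\ln N+O(\ln\ln N).$$

**Proof:** Let $G_\phi=1/((1-z)\phi)$. On $\Theta$ we have $h=0$, and $D_N$ is the Euclidean distance between the first $N$ coefficients of $G_\phi$ and $G_{\phi'}$. In particular it is a metric.

For the upper bound we keep the circle and the layers of the previous proof. Split $\Theta$ into $O(\lambda)$ groups, according to the power of two $\delta$ with

$$\delta/2<\max\big(1/N,\ \max_l|1-\zeta_l|\big)\le\delta .$$

For the mode $\zeta$ farthest from $1$, we have $|1-z|+|1-\zeta z|\ge\delta/4$ on the circle. Therefore

$$|G_\phi|\le\frac{4N^{p-1}}\delta\Big(\frac1{|1-z|}+\frac1{|1-\zeta z|}\Big),\qquad\|G_\phi\|_\circ\le\frac{8N^{p-1/2}}\delta .$$

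Round each mode to within $\epsilon\gamma$, where $\epsilon=c\delta/(\lambda N^{p-1/2})$. Then $|\phi/\phi'-1|\le C\epsilon$ on the circle, so $D_N\le1/\lambda$. Each layer requires $C/\epsilon$ points for a real mode, and $CN\delta/\epsilon^2$ points for a pair within distance $\delta$ of $1$. Since $N\delta\ge1$, the count per mode is at most $\lambda^C\sqrt{N\delta}/\epsilon\le\lambda^CN^{p+1/2}$. Thus $H_N(\Theta,1/\lambda)\le p(p+\frac12)\ln N+C\ln\lambda$.

For the lower bound let $X=G_\phi-G_{\phi'}$. By Lemma 5, the first $lN$ coefficients of $X$ have norm at most $Cl^{2p+1}D_N$. Summing over blocks of length $N$ gives

$$|X(z)|\le C\sqrt N\,D_N\qquad\text{for }0<z\le N/(N+1).$$

Take modes $\zeta_l=1-a_l/N$ with $a_l\in(0,1)$, and let $\Pi(t)=\prod_l(t+a_l)$. Then

$$G_\phi\Big(\frac N{N+t}\Big)=\frac{(N+t)^{p+1}}{t\,\Pi(t)},\qquad\text{so}\qquad D_N\ge cN^{p+1/2}\max_{t=1,\dots,p}|\Pi(t)-\Pi'(t)|,$$

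where $\Pi'$ is the polynomial belonging to $\phi'$. The vectors $(\Pi(1),\dots,\Pi(p))$ fill a fixed set with nonempty interior in $\mathbb R^p$. Hence there are at least $c(N^{p+1/2}/r)^p$ filters at pairwise distance more than $2r$. Taking $r=\lambda^{2k+5}$ finishes the proof. ∎

A constant input is highly structured. By Corollary 8, a tapped delay line of any fixed length costs only $\sigma^2\ln N$ on it, to first order. On the same input, one pole costs $3\sigma^2\ln N$ and two poles cost $10\sigma^2\ln N$. The effect of input structure thus depends on the class of filters, and the distance (3) accounts for both.

To conclude, for the filters studied here the two factors in (1) should be the peak squared noise and twice a metric entropy. Several questions remain open: the coefficient of the $\ln\ln N$ term under adversarial noise, the sharp constant for vector outputs, and whether the same bounds can be attained at a cost per round close to that of RLS.
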